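# Nonparametric Identification of the Number of Mixture Components from Tables of Bounded Size: A Polynomial Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of components, $M$, of a nonparametric mixture of product distributions can be studied by partitioning the support of each variable and examining the resulting contingency table. The best lower bound on $M$ that a table delivers is its nonnegative rank. This article asks how close that bound comes to $M$ when the number of cells is limited, by a number that may depend on $M$ in any way.

For every sufficiently large $M$ and every $s$, we construct a bivariate distribution, depending on $M$ and $s$, that has exactly $M$ components although every table with at most $s$ rows is a mixture of at most $6M^{2/3}$ components. The fraction of the components that such tables reveal therefore tends to zero. In the best earlier examples known to us that allow arbitrary $s$, it is three quarters.

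When the two variables must also be identically distributed within each component, we determine the worst case exactly among finitely supported mixtures. If $r\ge3$, $s\ge r+2$, and every table with at most $s$ cells per variable has at most $r$ components, then the mixture can have $r(r+1)/2-1$ components, and no more.

Key words and phrases: contingency table; completely positive rank; finite mixture; latent class model; nonnegative rank; number of components

## 1 Introduction

Latent class models explain the dependence among observed variables by an unobserved type, given which the variables are independent. With two variables and no parametric restrictions, the model is

$$F(x,y)=\sum_{m=1}^{\tilde M}\pi^mF_x^m(x)F_y^m(y),\qquad \pi^m>0,\quad \sum_{m=1}^{\tilde M}\pi^m=1. \tag{1}$$

The number of components, $M$, is the least $\tilde M$ for which (1) holds.

Kasahara and Shimotsu (2010) study $M$ through the table $P_\Delta$ of cell probabilities induced by a partition $\Delta$ of the two supports. Their analysis rests on

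$$\operatorname{rank}(P_\Delta)\le \operatorname{rank}_+(P_\Delta)\le M, \tag{2}$$

where $\operatorname{rank}_+$ is the nonnegative rank of Cohen and Rothblum (1993). They characterize $M$ as the maximum of $\operatorname{rank}_+(P_\Delta)$ over all finite partitions. Because the nonnegative rank is hard to compute, they estimate the ordinary rank, and they recommend using one more cell than the largest number of components under consideration. Kwon and Mbakop (2021) dispense with partitions by estimating the rank of an integral operator, but their target is still an ordinary rank.

The ordinary rank can fall short of $M$, and the natural way to improve the bound is to use the nonnegative rank instead. One then needs to know how fine the partition must be. For the ordinary rank there is no difficulty, since a matrix of rank $d$ has a nonsingular $d\times d$ submatrix. This article shows that no rule for the number of cells, stated in terms of $M$, can play the same role for the nonnegative rank, even up to a constant factor.

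We obtain two results. First, for every large $M$ and every $s$, there is a distribution with exactly $M$ components whose tables with at most $s$ rows all have nonnegative rank at most $6M^{2/3}$. The partition may be chosen with full knowledge of $F$, and the second variable need not be discretized. Second, we consider two variables that are identically distributed within each component, as in Hettmansperger and Thomas (2000). Among finitely supported mixtures, and for $r\ge 3$ and any $s\ge r+2$, tables that show at most $r$ components can conceal exactly $r(r+1)/2-1$.

The closest earlier work concerns submatrices. Moitra (2012) gives matrices of nonnegative rank at least $4r$ in which any prescribed number of rows have nonnegative rank at most $3r$. Eggermont, Horobeţ, and Kubjas (2016) refine the case of four against three. For arbitrary $s$, we know of no earlier gap larger than the factor $4/3$; our first result replaces it by $M^{1/3}/6$. In the other direction, Hrubeš (2024) proves that an $m_1\times m_2$ matrix of nonnegative rank $M$ has a submatrix with at most $M^3$ rows and columns and nonnegative rank $\Omega(M/(\log m_1\log m_2))$. Our example shows that this logarithmic loss cannot be replaced by a constant, however the bound $M^3$ is enlarged as a function of $M$.

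Several ingredients of the proofs are borrowed. The passage from a factorization to a lifted polyhedron is due to Yannakakis (1991). Fiorini, Rothvoß, and Tiwary (2012) and Padrol (2016) bound nonnegative rank by counting the parameters of such a lift, and Shitov (2013) uses widely separated scales to obtain large nonnegative rank. We also use a quadratic weighting like that of Strassen (1987) and a variant of the moving-knife procedure of Dubins and Spanier (1961). The new difficulty is that no small set of rows may force any particular parameter to appear in the lift. We arrange instead that every lift must contain many parameters, while leaving it free to choose which.

Section 2 treats model (1), and Section 3 treats identically distributed marginals. The Appendix contains the proofs.

## 2 Identification of the number of components from tables of bounded size

### 2.1 Two-variable case

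For partitions $\{\delta_a^x\}$ and $\{\delta_b^y\}$ of the supports of $X$ and $Y$, let $P_\Delta$ have entries $\Pr(X\in\delta_a^x,Y\in\delta_b^y)$. Its nonnegative rank is the least number of nonnegative rank-one matrices that sum to it, which is the number of components in the table. Define

$$M_s=\max\{\operatorname{rank}_+(P_\Delta):\ \Delta\text{ divides the support of }X\text{ into at most }s\text{ cells}\}.$$

The partition of the support of $Y$ is any finite partition. When both supports are finite, $M$ is the nonnegative rank of the full probability matrix.

**Proposition 1** *Let $n\ge3$ and $s\ge1$ be integers, and let $N=3n^2s+1$. There is a distribution of $(X,Y)$ with positive rational cell probabilities, in which each variable takes at most $n(N^2+1)^n$ values, such that the following hold.*

*(a) For any nonnegative functions $\phi_1,\dots,\phi_s$, the matrix with entries $E[\phi_a(X)1\{Y=y\}]$ has nonnegative rank at most $5n-1$. In particular, $M_s\le5n-1$.*

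*(b) $M\ge\sqrt{2/3}\,n^{3/2}-3n$.*

Neither bound involves $s$. This gives our main conclusion.

**Corollary 1** *There is an absolute constant $M_0$ such that, for every $M\ge M_0$ and every $s\ge1$, some finitely supported bivariate distribution has exactly $M$ components and satisfies $M_s\le6M^{2/3}$.*

**Remark 1**

1. *The distribution may be given a smooth density. Spread each value of each variable over its own interval, using independent noise. Grouping by intervals recovers the original table, so $M$ is unchanged. Every cell of a new partition defines a nonnegative function of the original variable, so part (a) still applies.*

2. *The result holds for every number of variables $k\ge2$. Append variables that are independent of each other and of $(X,Y)$. This leaves $M$ unchanged. By part (a), the bound $5n-1$ applies to every $k$-way table with at most $s$ cells per variable. It also applies to every two-way table with at most $s$ cells per side formed by splitting the variables into two groups.*

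3. *The distribution depends on $s$, and its cell probabilities differ by many orders of magnitude. The result limits what can be guaranteed about identification; it does not describe typical data. We do not claim that the exponent $2/3$ is optimal.*

### 2.2 Construction of the distribution

We build $N$ small representations, indexed by $\theta$. Each row of the probability matrix is compatible with all but $n$ of them, so a bounded table cannot exclude them all. A representation of the whole matrix, however, must contain information about roughly $n^3/2$ of the underlying parameters. A representation with $M$ components has only about $M^2$ parameters of its own.

Write $[n]=\{1,\dots,n\}$. The parameters are $\omega_{uv}(\theta)$, for $u,v\in[n]$ and $\theta\in\{0,\dots,N+1\}$, and one further number $\Lambda$. List them as $\tau_1,\dots,\tau_J$, with the $\omega$'s in lexicographic order of $(u,v,\theta)$ and $\Lambda$ last. Let $\Omega=\omega_{nn}(N+1)$ and $\kappa_{uv}=\Lambda^{2uv+v^2}$. Assume

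$$1<\tau_1<\dots<\tau_{J-1}=\Omega,\qquad \Lambda\ge\Omega^2. \tag{3}$$

Vectors of length $3n$ are written in three blocks of length $n$, as $x=(x^+,x^-,x^0)$. The $v$-th unit vector is $e_v$.

A *near cover* consists of a set $U\subseteq[n]$ and nonempty intervals $I_u=\{a_u,\dots,b_u\}\subseteq[N]$, $u\in U$, whose union omits at most $n$ points of $[N]$. For each $v\in[n]$ and each near cover, define a *row of type $v$* by $x^0=-e_v$ and

$$(x_u^+,x_u^-)=\begin{cases}\kappa_{uv}\,\big(\omega_{uv}(b_u),\ 1/\omega_{uv}(a_u)\big), & u\in U,\\[2pt] \kappa_{uv}\,\big(1/\Omega,\ 1/\Omega\big), & u\notin U.\end{cases} \tag{4}$$

For each $v\in[n]$ and each $c\in[N]^n$, define a *column of type $v$* by $y^0=e_v$ and

$$(y_u^+,y_u^-)=\kappa_{uv}^{-1}\,\big(1/\omega_{uv}(c_u),\ \omega_{uv}(c_u)\big). \tag{5}$$

Let $A$ be the matrix with entries $A(x,y)=x'y$. The joint probabilities of $(X,Y)$ will be proportional to $A$. The rank of $A$ is at most $3n$, so the first bound in (2) never exceeds $3n$, whatever the partition.

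The small representations are defined as follows. For $l\in\{2,\dots,2n\}$ and $\theta\in[N]$, let $g=g_{l\theta}$ be the vector with

$$g_u^{\pm}=\Lambda^{-v^2}\omega_{uv}(\theta)^{\pm1},\qquad g_v^0=-\Lambda^{-2lv}\qquad\text{for all }u,v\in[n]\text{ with }u+v=l, \tag{6}$$

and with all other entries zero. Let $C_\theta$ be the cone generated by $g_{2\theta},\dots,g_{2n,\theta}$ and the $3n$ unit vectors. It has $5n-1$ generators.

**Lemma 1** *Suppose that (3) holds. (a) $g_{l\theta}'y>0$ for all $l$, $\theta$, and all columns $y$. (b) A row $x$ belongs to $C_\theta$ whenever $\theta$ lies in one of its intervals. (c) Every entry of $A$ is positive.*

For the lower bound it is convenient to let each parameter be infinitely larger than its predecessor. We return to real parameters afterwards.

**Lemma 2** *Suppose that the parameters lie in an ordered field $\mathbb F$ in which $\tau_1$ exceeds every integer and each $\tau_{j+1}$ exceeds every power of $\tau_j$. If $A(x,y)=\alpha(x)'\beta(y)$ for nonnegative vectors $\alpha(x),\beta(y)\in\mathbb F^p$, then $p\ge\sqrt{2/3}\,n^{3/2}-3n$.*

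### 2.3 Relation to the nonnegative rank of submatrices

Taking the $\phi_a$'s in Proposition 1(a) to be indicators of single rows gives a statement about submatrices. The following corollary shows that the loss in the theorem of Hrubeš (2024) must grow at least as a power of the logarithm of the size of the matrix.

**Corollary 2** *Fix an integer $q\ge1$. For arbitrarily large $m$, there is a positive matrix with at most $m$ rows and columns and with nonnegative rank $M$, such that every submatrix with at most $M^q$ rows has nonnegative rank at most $C_qM\sqrt{\log\log m/\log m}$. Here $C_q$ depends only on $q$.*

## 3 Identically distributed marginals

We now add the restriction that $X$ and $Y$ have the same distribution within each component:

$$F(x,y)=\sum_{m=1}^{\tilde M}\pi^mF^m(x)F^m(y). \tag{7}$$

Let $M^{\mathrm{id}}$ be the least $\tilde M$ for which (7) holds. Apply one partition to both variables, and let $M_s^{\mathrm{id}}$ be the largest number of components, in the sense of (7), of a table with at most $s$ cells per variable.

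For a finite table $P$, this number of components is the *completely positive rank*, the least number of nonnegative vectors $\beta_m$ with $P=\sum_m\beta_m\beta_m'$. Barioli and Berman (2003) prove that the largest completely positive rank of a completely positive matrix of rank $r\ge2$ is $r(r+1)/2-1$. The next proposition shows that this entire excess over the rank can be invisible in every table of a given size.

**Proposition 2** *Let $r\ge3$ and $s\ge r+2$.*

*(a) There is a finitely supported mixture (7) with $M_s^{\mathrm{id}}\le r$ and $M^{\mathrm{id}}=r(r+1)/2-1$.*

*(b) Every finitely supported mixture (7) with $M_s^{\mathrm{id}}\le r$ has $M^{\mathrm{id}}\le r(r+1)/2-1$.*

Thus, in model (7), bounded tables may reveal only about $\sqrt{2M^{\mathrm{id}}}$ components. In the worst case, neither finer partitions of bounded size nor the nonnegativity constraints add anything to the rank.

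Part (b) is a direct consequence of the theorem of Barioli and Berman. Part (a) combines a higher-dimensional form of the rotating triangles in Moitra (2012) with a quadratic inequality that is tight in only finitely many directions, a device used by Bomze, Schachinger, and Ullrich (2014). The proof is shorter than that of Proposition 1 because the components in (7) must lie in the column space of the probability matrix. The components in (1) need not.

## 4 Appendix: proofs

### 4.1 Proof of Lemma 1

If $l=\tilde u+\tilde v$, then $2lv-\tilde v^2=2\tilde uv+v^2-(v-\tilde v)^2$. Hence, for every $v\in[n]$ and all $\tilde u,\tilde v\in[n]$ with $\tilde u+\tilde v=l$,

$$\big(\Lambda^{2lv}g_{l\theta}\big)^{\pm}_{\tilde u}=\kappa_{\tilde uv}\,\Lambda^{-(v-\tilde v)^2}\,\omega_{\tilde u\tilde v}(\theta)^{\pm1}. \tag{8}$$

For part (a), let $y$ have type $v$. The first two blocks of $y$ are positive, and those of $g_{l\theta}$ are nonnegative and nonzero. If $l-v\notin[n]$, the third block contributes nothing to $g_{l\theta}'y$, so the product is positive. Otherwise put $u=l-v$. Keeping only the $u$-th entries of the first two blocks and using (8) gives

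$$\Lambda^{2lv}g_{l\theta}'y\ \ge\ \frac{\omega_{uv}(\theta)}{\omega_{uv}(c_u)}+\frac{\omega_{uv}(c_u)}{\omega_{uv}(\theta)}-1\ \ge\ 1.$$

For part (b), let $x$ have type $v$, let $\theta\in I_u$, and put $l=u+v$ and $h=\Lambda^{2lv}g_{l\theta}$. We show that $x\ge h$ entrywise.

- By (8), $h_u^\pm=\kappa_{uv}\omega_{uv}(\theta)^{\pm1}$. This is at most $x_u^\pm$ because $a_u\le\theta\le b_u$.
- For $\tilde u\ne u$, either $h_{\tilde u}^\pm=0$ or (8) applies with $\tilde v\neq v$. By (3), $h_{\tilde u}^\pm\le\kappa_{\tilde uv}\Omega/\Lambda\le\kappa_{\tilde uv}/\Omega\le x_{\tilde u}^\pm$.
- In the third block, $h_v^0=-1=x_v^0$. The other entries of $h^0$ are nonpositive, and those of $x^0$ are zero.

Hence $x\in C_\theta$.

Since $N>n$, every row has at least one interval. It is therefore a positive multiple of some $g_{l\theta}$ plus a nonnegative vector. Columns are nonnegative, so part (c) follows from part (a). $\square$

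### 4.2 Proof of Lemma 2

*Step 1: polyhedra with few parameters.* Let $\mathcal L\subseteq\mathbb F^{3n+p}$ be the linear span of the vectors $(y,\beta(y))$ over all columns $y$. By linearity,

$$x'y=\alpha(x)'\beta\qquad\text{for every row }x\text{ and every }(y,\beta)\in\mathcal L. \tag{9}$$

If $\mathcal L$ has dimension $j$, its basis in reduced echelon form has at most $j(3n+p-j)\le(3n+p)^2/4$ entries other than 0 and 1. Let $\mathbb K$ be the subfield of $\mathbb F$ generated by these entries and $\Lambda$. Its transcendence degree $T$ over $\mathbb Q$ satisfies

$$T\le(3n+p)^2/4+1. \tag{10}$$

For $v\in[n]$, let $K_v$ be the set of $z=(z^+,z^-)\in\mathbb F^{2n}$ for which there exists $(y,\beta)\in\mathcal L$ with

$$\beta\ge0,\qquad y^0=e_v,\qquad z_u^\pm\ge\kappa_{uv}y_u^\pm\quad\text{for all }u\in[n].$$

By (5), for every $c\in[N]^n$ the set $K_v$ contains the point

$$z_u^+=1/\omega_{uv}(c_u),\qquad z_u^-=\omega_{uv}(c_u),\qquad u\in[n]. \tag{11}$$

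By (9), $x'y\ge0$ whenever $(y,\beta)\in\mathcal L$ and $\beta\ge0$. Hence every row $x$ of type $v$ satisfies

$$\sum_{u=1}^n\kappa_{uv}^{-1}\big(x_u^+z_u^++x_u^-z_u^-\big)\ge1\qquad\text{for all }z\in K_v. \tag{12}$$

The conditions defining $K_v$ are linear with coefficients in $\mathbb K$. By Fourier–Motzkin elimination, $K_v$ is the solution set of finitely many inequalities $w'z\ge w_0$ with $w\in\mathbb K^{2n}$ and $w_0\in\mathbb K$. Each such $w$ is nonnegative, because $K_v$ is nonempty and closed under increasing any coordinate.

*Step 2: $\mathbb K$ meets few scales.* Call $(u,v,\theta)\in[n]\times[n]\times[N]$ *marked* if $\mathbb K$ has an element in the interval $[\omega_{uv}(\theta-1),\omega_{uv}(\theta+1)]$. We claim that at most $3T$ triples are marked.

Consider the marked triples with $\theta$ in one residue class modulo 3. Choose an element of $\mathbb K$ from the interval of each, and list these elements as $f_1,f_2,\dots$ in lexicographic order of the triples. In the list $\tau_1,\dots,\tau_J$, the upper endpoint of each interval strictly precedes the lower endpoint of the next. Thus $f_1$ exceeds every integer, and $f_{i+1}$ exceeds every power of $f_i$.

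Order the monomials in the $f_i$'s by comparing the exponents of the last variable first. The ratio of a monomial to any smaller one then exceeds every integer. A nonzero polynomial with rational coefficients is dominated by its leading term and cannot vanish at the $f_i$'s. So the $f_i$'s are algebraically independent, and there are at most $T$ of them. The claim follows.

*Step 3: every near cover contains a mark.* Fix $v$. We show that every near cover has some $u\in U$ and $\theta\in I_u$ for which $(u,v,\theta)$ is marked. Suppose that a near cover has none. Then

$$\mathbb K\cap[\omega_{uv}(a_u-1),\ \omega_{uv}(b_u+1)]=\emptyset\qquad\text{for all }u\in U. \tag{13}$$

Let $z\in K_v$ be the point (11) with $c_u=a_u$ for $u\in U$ and $c_u=1$ otherwise. Define $\tilde z$ by

$$\tilde z_u^+=1/\omega_{uv}(b_u+1),\qquad\tilde z_u^-=\omega_{uv}(a_u-1)\qquad\text{for }u\in U,$$

and $\tilde z_u^\pm=z_u^\pm$ for $u\notin U$. Each of the $2n$ coordinates satisfies $0<\tilde z_i\le z_i$. By (13), and because $\mathbb K$ is closed under reciprocals, no element of $\mathbb K$ lies in $(\tilde z_i,z_i]$.

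We claim that $2n\tilde z\in K_v$. Take a defining inequality $w'z\ge w_0$. If $w_0\le0$, then $2n\tilde z$ satisfies it. If $w_0>0$, some coordinate has $w_iz_i\ge w_0/(2n)$, and in particular $w_i>0$. The element $w_0/(2nw_i)$ of $\mathbb K$ is at most $z_i$, and is therefore at most $\tilde z_i$. Hence $w'(2n\tilde z)\ge2nw_i\tilde z_i\ge w_0$, which proves the claim.

Now apply (12) to $2n\tilde z$ and the row of type $v$ defined by this near cover. By (4),

$$1\le 2n\sum_{u\in U}\left(\frac{\omega_{uv}(b_u)}{\omega_{uv}(b_u+1)}+\frac{\omega_{uv}(a_u-1)}{\omega_{uv}(a_u)}\right)+2n\sum_{u\notin U}\left(\frac{1}{\Omega\,\omega_{uv}(1)}+\frac{\omega_{uv}(1)}{\Omega}\right).$$

Every fraction on the right is smaller than every positive rational number. This is a contradiction.

*Step 4: there are many marks.* Fix $v$ and run the following procedure, starting from $t_1=1$. At stage $i\le n$, find for each unused $u\in[n]$ the least $\theta\ge t_i$ such that $(u,v,\theta)$ is marked, taking $N+1$ if there is none. Choose an unused $u_i$ for which this value is largest, and call the value $\theta_i$. If $\theta_i>t_i$, put $u_i$ in $U$ and set $I_{u_i}=\{t_i,\dots,\theta_i-1\}$. If $\theta_i=N+1$, stop. Otherwise set $t_{i+1}=\theta_i+1$.

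Suppose that the procedure stops at some stage $i\le n$. The intervals then cover all of $[N]$ except $\theta_1,\dots,\theta_{i-1}$, and no $I_u$ contains a $\theta$ with $(u,v,\theta)$ marked. This contradicts Step 3. Hence $\theta_1,\dots,\theta_n\le N$.

For $i\le j$, the index $u_j$ was unused at the start of stage $i$. By the choice of $\theta_i$, the triple $(u_j,v,\theta)$ is marked for some $\theta\in\{t_i,\dots,\theta_i\}$. These ranges are disjoint, so $u_j$ accounts for at least $j$ marked triples. There are therefore at least $n(n+1)/2$ marked triples for each $v$, and at least $n^2(n+1)/2$ in total.

Combining this count with Step 2 and (10) gives

$$(3n+p)^2\ge\tfrac23n^2(n+1)-4\ge\tfrac23n^3$$

for $n\ge3$. $\square$

### 4.3 Proof of Proposition 1

We first choose real parameters for which part (b) holds. Treat $\tau_1,\dots,\tau_J$ as indeterminates. Order monomials by comparing the exponent of $\tau_J$ first, then that of $\tau_{J-1}$, and so on. Order the field $\mathbb Q(\tau_1,\dots,\tau_J)$ by giving each polynomial the sign of its leading coefficient, and let $\mathbb F$ be its real closure. By Lemma 2, over $\mathbb F$ the matrix $A$ has no nonnegative factorization with fewer than $\sqrt{2/3}\,n^{3/2}-3n$ terms.

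The matrix has a fixed finite size, and its entries are rational functions of the positive parameters $\tau_j$. The absence of such a factorization is thus a first-order property of $(\tau_1,\dots,\tau_J)$. By Tarski's quantifier elimination theorem (Bochnak, Coste, and Roy 1998, Chapter 5), the property is equivalent, in every real closed field, to one fixed Boolean combination of sign conditions on finitely many integer polynomials.

Set $\tau_j=B^{D^j}$, where the integer $D\ge2$ exceeds the degrees of these polynomials and $B$ is a large integer. Each polynomial again has the sign of its leading coefficient, so the property holds over $\mathbb R$ at these integer values. Condition (3) also holds.

By Lemma 1(c), dividing $A$ by the sum of its entries gives a positive rational probability matrix. It satisfies part (b). It has at most $n(N^2+1)^n$ rows and $nN^n$ columns.

For part (a), row $a$ of the stated matrix is a positive constant times $y\mapsto\bar x_a'y$, where $\bar x_a=\sum_x\phi_a(x)x\in\mathbb R^{3n}$. By Carathéodory's theorem, each $\bar x_a$ is a nonnegative combination of at most $3n$ rows. At most $3ns$ rows are involved in all, and the intervals of each omit at most $n$ points of $[N]$. Since $N>3n^2s$, some $\theta$ is omitted by none of them.

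By Lemma 1(b), every $\bar x_a$ lies in $C_\theta$. Write $\bar x_a=\sum_{j=1}^{5n-1}\lambda_{aj}h_j$, where $\lambda_{aj}\ge0$ and the $h_j$'s are the generators of $C_\theta$. Then $\bar x_a'y=\sum_j\lambda_{aj}\,(h_j'y)$, and $h_j'y\ge0$ by Lemma 1(a) and the nonnegativity of $y$. This is a nonnegative factorization with $5n-1$ terms. Merging columns cannot increase the nonnegative rank, so $M_s\le5n-1$. $\square$

### 4.4 Proof of Corollary 1

Let $n\ge3$ be the least integer with $\sqrt{2/3}\,n^{3/2}-3n\ge M$, and take the matrix of Proposition 1. Deleting a row lowers the nonnegative rank by at most one, and a single row has nonnegative rank one. We may therefore delete rows until the nonnegative rank is exactly $M$, and then renormalize. Part (a) is preserved, since we may set the $\phi_a$'s to zero on the deleted rows.

As $M\to\infty$, we have $5n=(5(3/2)^{1/3}+o(1))M^{2/3}$, and $5(3/2)^{1/3}<6$. The choice of $n$ does not involve $s$, so neither does $M_0$. $\square$

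### 4.5 Proof of Corollary 2

Take $n$ large, $s=n^{2q}$, and $m=n(N^2+1)^n$. Delete rows as above until $M=\lceil\sqrt{2/3}\,n^{3/2}-3n\rceil$. Then $M^q\le s$, so the submatrices in question have nonnegative rank less than $5n=O(M/\sqrt n)$. For fixed $q$, $\log m$ is of exact order $n\log n$. Hence $n$ is of exact order $\log m/\log\log m$, and the result follows. $\square$

### 4.6 Proof of Proposition 2

We prove part (a) first. Let $d=r-1\ge2$ and $R=r(r+1)/2-1$, and let $\mathcal S$ be the unit sphere in $\mathbb R^d$. For $\xi\in\mathcal S$, define $v(\xi)=(1,\sqrt d\,\xi')'\in\mathbb R^r$ and $V(\xi)=v(\xi)v(\xi)'$. The mean of $V(\xi)$ under the uniform distribution is the identity matrix $I_r$.

*Step 1: directions that require $R$ terms.* The linear span $\mathcal V$ of the $V(\xi)$'s has the same dimension as the space of polynomials of degree at most two restricted to $\mathcal S$. This dimension is $R$.

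A linear functional on $\mathcal V$ that is nonnegative at every $V(\xi)$ and nonpositive at their mean must vanish. So $I_r$ is interior, relative to $\mathcal V$, to the cone generated by the $V(\xi)$'s. It is then interior to the cone generated by $\{V(\xi):\xi\in\Xi\}$ for some finite $\Xi\subset\mathcal S$, and it remains so when $\Xi$ is slightly perturbed.

The determinant of $(I_r,V(\xi_1),\dots,V(\xi_{R-1}))$ in a basis of $\mathcal V$ is an analytic function on a product of connected spheres, and it is not identically zero. We may thus perturb $\Xi$ so that this determinant is nonzero for all distinct $\xi_1,\dots,\xi_{R-1}\in\Xi$. Then $I_r$ is not a linear combination of fewer than $R$ of the matrices $V(\xi)$, $\xi\in\Xi$. By Carathéodory's theorem, it is a nonnegative combination of $R$ of them.

*Step 2: small caps.* Let $\varepsilon=1/(2sr^2)$. We claim that $\mathcal S\setminus\Xi$ is a finite union of open caps $\{\xi:\eta'\xi>\rho\}$, with $\eta\in\mathcal S$ and $0<\rho<1$, each of uniform measure at most $\varepsilon$.

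For $\xi_0\in\Xi$, let $e$ run over an orthonormal basis of the tangent space at $\xi_0$ and its negatives. Take the caps with $\eta=\xi_0\cos\psi+e\sin\psi$ and $\rho=\cos\psi$. For small $\psi>0$, they have measure at most $\varepsilon$ and avoid $\Xi$. Every unit tangent vector has inner product at least $(d-1)^{-1/2}$ with some $e$, so these caps cover a punctured neighborhood of $\xi_0$. What remains of $\mathcal S$ outside these neighborhoods is compact and disjoint from $\Xi$, and finitely many further small caps cover it.

Let $K=\{w:\eta'w\le\rho\text{ for all these caps}\}$. This convex set has the origin in its interior and meets $\mathcal S$ exactly in $\Xi$. If it contained a point $w$ with $|w|>1$, then $w/|w|$ would be interior to $K$, and $K\cap\mathcal S$ would be infinite. Hence $K$ lies in the unit ball.

Let $G$ be the matrix with one row $(\rho,-\eta'/\sqrt d)$ for each cap. For $v=(t,\sqrt d\,w')'$, the condition $Gv\ge0$ says that $\eta'w\le\rho t$ for all the caps. Since $K$ is bounded, this forces either $v=0$, or $t>0$ and $w/t\in K$. Consequently,

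$$Gv\ge0\ \Longrightarrow\ |w|\le t,\ \text{ with equality only if }v\text{ is a multiple of some }v(\xi),\ \xi\in\Xi. \tag{14}$$

Applying (14) to $v$ and $-v$ shows that $G$ has full column rank.

*Step 3: the distribution.* We have $Gv(\xi)\ge0$ for $\xi\in\Xi$. By Step 1, $GG'$ is then a sum of $R$ matrices $\beta\beta'$ with $\beta\ge0$. Normalize it to a probability matrix. This is a mixture (7) with $M^{\mathrm{id}}\le R$.

Conversely, suppose that $GG'=\sum_m\beta_m\beta_m'$ with $\beta_m\ge0$. Each $\beta_m$ is orthogonal to the kernel of $G'$, so $\beta_m=Gv_m$ for some $v_m=(t_m,\sqrt d\,w_m')'$. Since $G$ has full column rank, $\sum_mv_mv_m'=I_r$. The diagonal of this identity gives $\sum_mt_m^2=1=\sum_m|w_m|^2$. By (14), every $v_m$ is a multiple of some $v(\xi)$ with $\xi\in\Xi$. By Step 1, there are at least $R$ terms. Hence $M^{\mathrm{id}}=R$.

*Step 4: bounded tables.* A table with at most $s$ cells per variable is proportional to $HH'$, where each of the at most $s$ rows of $H$ is a sum of rows of $G$. By Carathéodory's theorem, the rows of $H$ are nonnegative combinations of at most $sr$ rows of $G$ in all.

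Let $\xi_1,\dots,\xi_r$ be the vertices of a uniformly rotated regular simplex inscribed in $\mathcal S$. The probability that some vertex falls in one of the corresponding $sr$ caps is at most $sr^2\varepsilon<1$. Fix a rotation for which none does. Then $Hv(\xi_i)\ge0$ for every $i$.

Since $\xi_i'\xi_j=-1/d$ for $i\ne j$, the vectors $v(\xi_i)/\sqrt r$ form an orthonormal basis of $\mathbb R^r$. Therefore

$$HH'=\frac1r\sum_{i=1}^r\big(Hv(\xi_i)\big)\big(Hv(\xi_i)\big)',$$

and $M_s^{\mathrm{id}}\le r$.

We turn to part (b). The probability matrix is positive semidefinite. If its rank exceeded $r$, it would have a nonsingular principal submatrix of order $r+1$. Keeping those $r+1$ values as separate cells and merging the rest would give a table with at most $r+2$ cells per variable and rank above $r$. This contradicts $M_s^{\mathrm{id}}\le r$. The rank is thus at most $r$. If it is one, then $M^{\mathrm{id}}=1$; otherwise the bound follows from the theorem of Barioli and Berman (2003) quoted in Section 3. $\square$
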